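# Coverage of inflated likelihood credible regions under arbitrary priors in monotone and other convex models

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper studies credible regions that are level sets of the likelihood, in models with a convex parameter set. In normal regression with known variance, such a region becomes a confidence region when its log-likelihood depth is multiplied by any $c>2$ and an explicit constant is added. This holds at every sample size and every true parameter, for every prior on the set that does not depend on the data and has a proper posterior. The factor 2 cannot be lowered uniformly over convex sets, and convexity cannot be dropped. A similar result, with a larger factor, holds for independent observations from any convex model with bounded likelihood ratios and a maximum likelihood estimator. For monotone regression with normal errors, a true function of bounded range and an arbitrary joint prior on the function and the variance, inflation by any $c>2$ gives coverage tending to 1. With known variance, simple spline and change point priors give regions that shrink at or near the minimax rate.

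*Keywords*: Confidence regions; Improper priors; Isotonic regression; Likelihood ratio; Posterior deviance

## 1. Introduction

Many priors have been proposed for a monotone regression function, among them the change point model of Holmes and Heard (2003), the piecewise linear model of Neelon and Dunson (2004), and the Wiener process and regression spline models of Shively *et al.* (2009). Their posteriors are hard to analyse directly. Shively *et al.* avoided this difficulty with an argument of Walker and Hjort (2001). The monotone maximum likelihood estimator overfits the data only slightly, and this yields consistency for every prior that has the truth in its Kullback–Leibler support.

The anomalies of Cox (1993) and Freedman (1999), which those authors cited as grounds for caution, concern more than consistency. A consistent posterior can have credible regions that almost never contain the truth. We ask whether the maximum likelihood estimator also protects coverage, and whether it does so for all priors at once.

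It does, up to a factor of 2. Let $l$ be the normal likelihood with known variance, let $\hat\theta$ maximize it over a closed convex set $K$, and put

$$D(\theta)=\log\{l(\hat\theta)/l(\theta)\}. \tag{1}$$

If $q$ is a posterior quantile of $D$, then $\{\theta\in K: D(\theta)\le q\}$ is a credible region. We call $q$ its depth. Write $\bar D$ for the posterior mean of $D$. One case of our main theorem is

$$\mathrm{pr}\{D(\theta_0)\le 3\bar D+5\log(1/\alpha)\}\ge 1-\alpha \tag{2}$$

for every sample size, every true value $\theta_0\in K$ and every prior on $K$ with a proper posterior. At the cost of a different additive constant, $\bar D$ can be replaced by $q$, and 3 by any number above 2. No prior mass, support, entropy or smoothness condition is needed. The region in expression (2) is computed from posterior draws and one constrained least squares fit.

Likelihood credible regions are the relative surprise regions of Evans (1997). In regular parametric models they have asymptotically correct coverage, because the posterior and sampling distributions of $2D$ have the same $\chi^2$ limit (Bickel and Ghosh, 1990). The non-parametric coverage theorems known to us concern specified families of priors (Castillo and Nickl, 2013; Szabó *et al.*, 2015; Rousseau and Szabó, 2020), and the adaptive ones also restrict the truth. Under monotonicity, Chakraborty and Ghosal (2021) and Wang and Ghosal (2023) obtained limiting pointwise coverage by mapping draws from an unconstrained conjugate posterior to monotone functions. Bellec (2021) constructed adaptive frequentist confidence balls from the least squares fit.

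The closest result for general priors is the mixture likelihood construction of Robbins (1970); see also Wasserman *et al.* (2020). For a proper prior it gives the confidence region

$$\{\theta: D(\theta)\le \bar D+\mathrm{KL}+\log(1/\alpha)\},$$

where KL is the Kullback–Leibler divergence of the posterior from the prior. This can be arbitrarily deeper than a credible region, since KL grows without bound as the prior becomes diffuse. Our result shows that, in a convex model, little more than a second copy of $\bar D$ can take the place of KL.

The regions are global rather than pointwise, and they are informative only when the maximum likelihood estimator behaves well. Hierarchical priors are allowed, but priors fitted to the same data are not.

Section 2 proves the main theorem and its sharpness. Section 3 treats non-normal models, and Section 4 bounds the size of the regions. Section 5 gives asymptotic results that allow an unknown variance. Section 6 returns to monotone functions.

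## 2. Credible regions in the normal regression model

### 2.1. The model

Let

$$y=\theta_0+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$

where $\theta_0$ lies in a closed convex set $K\subset\mathbb R^n$. Until Section 5, $\sigma$ is known. In regression $\theta_0$ is the vector of function values at the design points. Monotone, convex, additive monotone and multivariate monotone regression all have this form, for any fixed design.

In proofs we translate and rescale so that $\theta_0=0$ and $\sigma=1$. We then write $u$ for the parameter and $\hat u$ for the projection of $\varepsilon$ on $K$, and we set

$$L(u)=\langle\varepsilon,u\rangle-\|u\|^2/2,\qquad M=L(\hat u).$$

Thus $L$ is the log-likelihood ratio against the truth, $D(u)=M-L(u)$ and $D(\theta_0)=M$. The projection satisfies

$$\langle\varepsilon-\hat u,u\rangle\le\langle\varepsilon-\hat u,\hat u\rangle=M-\|\hat u\|^2/2,\qquad u\in K. \tag{3}$$

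It follows that

$$\|u-\hat u\|^2\le 2D(u)\quad(u\in K),\qquad \|\hat u\|^2\le 2M. \tag{4}$$

### 2.2. Prior distributions

It costs nothing to raise the likelihood to a power $t>0$. A *prior* is any measure $\Pi$ on $K$, not depending on $y$, such that $0<\int l^t\,d\Pi<\infty$ almost surely. It may be improper and may depend on $n$. The posterior is

$$\Pi_t(d\theta\mid y)\propto l(\theta)^t\,\Pi(d\theta).$$

The ordinary posterior has $t=1$, and the pseudo-posterior of Walker and Hjort (2001) has $t=\tfrac12$.

Fix a credibility level $\gamma\in(0,1)$. Let $q$ be the smallest number with $\Pi_t(D\le q\mid y)\ge\gamma$, and let $\bar D$ be the mean of $D$ under $\Pi_t(\cdot\mid y)$.

### 2.3. An inequality for ratios

A posterior expectation is a ratio of two integrals, and for an arbitrary prior we have no lower bound on the denominator. The next lemma asks only that the denominator dominate a smoothed version of the numerator.

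**Lemma 1.** Let $X$ and $X'$ be conditionally independent and identically distributed given $Z$. Let $r\ge0$ satisfy $E\{r(X,Z)\mid X\}=1$. Suppose that $g\ge0$, that $0<G(X)<\infty$ almost surely and that

$$E\{r(X,Z)^2g(X')\mid X\}\le G(X). \tag{5}$$

Then $E\{g(X)/G(X)\}\le1$.

*Proof.* Replacing $g$ by $\min(g,kG)$ preserves condition (5). By monotone convergence we may therefore assume that $m=E\{g(X)/G(X)\}$ is finite. Write $g,G,r$ for the values at $(X,Z)$ and $g',G',r'$ for those at $(X',Z)$. Then $m=E(gr/G)$, and

$$m^2\le E\big[\{E(gr/G\mid Z)\}^2\big]=E\Big(gg'\,\frac rG\,\frac{r'}{G'}\Big)\le E\Big(gg'\,\frac{r^2}{G^2}\Big)\le E\Big(\frac gG\Big)=m.$$

The second inequality uses $ab\le(a^2+b^2)/2$ and the symmetry between $X$ and $X'$. The third uses condition (5). Hence $m\le1$. ∎

The case $r\equiv1$ is closely related to the theorem of Leinster and Meckes (2016) that the maximum diversity of a symmetric similarity matrix is the same for all orders. The weight $r$ is what lets us bring in the maximum likelihood estimator.

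### 2.4. Coverage of the regions

**Theorem 1.** In the model of Section 2.1, let $t>0$, $c\ge1$ and $c>2t$, and put

$$s=\frac{c-2t}{2c-1}.$$

For every prior $\Pi$ and every $\theta_0\in K$,

$$E\int\exp\big[s\{D(\theta_0)-cD(\theta)\}\big]\,\Pi_t(d\theta\mid y)\le1. \tag{6}$$

Consequently, for every $x\ge0$,

$$\mathrm{pr}\{D(\theta_0)>c\bar D+x\}\le e^{-sx},\qquad \mathrm{pr}\{D(\theta_0)>cq+x\}\le e^{-sx}/\gamma. \tag{7}$$

*Proof.* We have $0<s<1$. Define

$$a=cs,\qquad \beta=a-s\ge0,\qquad p=t+a,\qquad \rho=(t+\beta)/p\in(0,1).$$

Then $p(1-\rho)=s$. By the definition of $s$,

$$p^2(1-\rho^2)=s(2t+2\beta+s)=s\{2t+(2c-1)s\}=a. \tag{8}$$

Put $\kappa=p\{\rho(1-\rho)\}^{1/2}$. Equation (8) gives

$$2\kappa^2=2(t+\beta)s=a-s^2\ge\beta. \tag{9}$$

Take $X=\varepsilon$. With $\zeta$ and $\zeta'$ independent standard normal vectors, independent of $X$, let

$$Z=\rho^{1/2}X+(1-\rho)^{1/2}\zeta,\qquad X'=\rho^{1/2}Z+(1-\rho)^{1/2}\zeta'.$$

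Given $Z$, the vectors $X$ and $X'$ are independent with the same normal distribution. Define

$$w=\frac{\beta\hat u}{2\kappa},\qquad r=\exp\{-\langle w,\zeta\rangle-\|w\|^2/2\},\qquad g(x)=\int\exp\{p\langle x,u\rangle-p\|u\|^2/2\}\,\Pi(du).$$

Here $w$ is a function of $X$ and $\zeta$ is a function of $(X,Z)$. So $r$ is a function of $(X,Z)$, and $E(r\mid X)=1$.

Since $pX'=(t+\beta)\varepsilon+\kappa\zeta+p(1-\rho)^{1/2}\zeta'$, the normal moment generating function and equation (8) give

$$E\big(r^2e^{p\langle X',u\rangle}\mid X\big)=\exp\big\{\|w\|^2+(t+\beta)\langle\varepsilon,u\rangle-\beta\langle\hat u,u\rangle+a\|u\|^2/2\big\}.$$

Multiply by $\exp(-p\|u\|^2/2)$ and integrate with respect to $\Pi$. This gives

$$E\{r^2g(X')\mid X\}=e^{\|w\|^2}\int\exp\{tL(u)+\beta\langle\varepsilon-\hat u,u\rangle\}\,\Pi(du).$$

Inequality (9) gives $\|w\|^2\le\beta\|\hat u\|^2/2$. Together with inequality (3), this shows that condition (5) holds with

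$$G=e^{\beta M}\int e^{tL(u)}\,\Pi(du).$$

Now $g(X)/G(X)$ is the posterior mean of $\exp\{aL(u)-\beta M\}$, and $aL(u)-\beta M=s\{M-cD(u)\}$. Lemma 1 therefore gives inequality (6).

The posterior mean of $e^{-scD}$ is at least $e^{-sc\bar D}$ by Jensen's inequality. It is also at least $\gamma e^{-scq}$. Markov's inequality now gives both parts of expression (7). ∎

Taking $t=1$ and $c=3$ gives expression (2). For the Walker–Hjort power $t=\tfrac12$, any factor above 1 suffices. For $t<\tfrac12$ we may take $c=1$. Then $\beta=0$, convexity is not used, and inequality (6) reads

$$E\Big\{\int e^{(1-t)L}\,d\Pi\Big/\int e^{tL}\,d\Pi\Big\}\le1.$$

The ratios in these bounds resemble the posterior Bayes factor of Aitkin (1991) and the fractional Bayes factor of O'Hagan (1995).

For $t=1$, applying Jensen's inequality to (6) and letting $c$ decrease to 2 gives

$$E\{D(\theta_0)\}\le2E(\bar D). \tag{10}$$

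On average, then, a posterior draw gains at most half as much log-likelihood over the truth as the maximum likelihood estimator does. This first-moment bound can also be derived from Stein's identity, by a calculation like that of Leung and Barron (2006). An average does not give coverage, however, and that is the role of lemma 1.

### 2.5. Sharpness of the factor

**Theorem 2.** Fix $\gamma\in(0,1)$.

(a) For each $t>0$ there are compact convex sets $K_n\subset\mathbb R^n$, true values in them and proper priors such that, in probability, $D(\theta_0)\to\infty$ and both $D(\theta_0)/q$ and $D(\theta_0)/\bar D$ tend to $2t$.

(b) For $t=1$ there are finite sets $K_n$, true values in them and proper priors such that, in probability, $D(\theta_0)\to\infty$ and $q/D(\theta_0)\to0$.

In case (a), the coverage of $\{D\le cq+x\}$ tends to 0 for every fixed $x$ and $c<2t$. In case (b) it tends to 0 for every fixed $x$ and $c$.

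*Proof.* We use the random energy model of Derrida (1981) at its critical temperature. Let $\theta_0=0$, $\sigma=1$, $b=(2\log n)^{1/2}$ and $R=b/t$. Let $\Pi$ be uniform on $Re_1,\dots,Re_n$, where the $e_j$ are the coordinate vectors. The posterior weight of $Re_j$ is proportional to $\exp(b\varepsilon_j)$.

For each fixed $k$, the $k$th largest of the $\varepsilon_j$ is $b\{1+o_p(1)\}$. The weights therefore sum to at least $\exp[b^2\{1+o_p(1)\}]$. For $\eta>0$,

$$E\sum_je^{b\varepsilon_j}1\{\varepsilon_j<(1-\eta)b\}=ne^{b^2/2}\Phi(-\eta b)\le\exp(b^2-\eta^2b^2/2).$$

Hence the posterior mass of the indices with $\varepsilon_j<(1-\eta)b$ tends to 0 in probability.

For part (a), let $K_n$ be the convex hull of 0 and the points $Re_j$. Then $M\le R\max_j|\varepsilon_j|$. Evaluating $L$ at the average of the $k$ points with the largest $\varepsilon_j$ gives $M\ge Rb\{1+o_p(1)\}-R^2/(2k)$. Since $k$ is arbitrary, $M=Rb\{1+o_p(1)\}$.

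Now $D(Re_j)=M-R\varepsilon_j+R^2/2$, which is $O_p(b^2)$ uniformly in $j$. So $q$ and $\bar D$ both equal $(R^2/2)\{1+o_p(1)\}$, and both ratios tend to $2b/R=2t$.

For part (b), let $K_n=\{0,be_1,\dots,be_n\}$. Then $M=(b^2/2)\{1+o_p(1)\}$, and the same formula for $D$ gives $q=o_p(b^2)$. ∎

Adding a sufficiently steep increasing vector turns the sets in part (a) into convex sets of monotone sequences. We do not determine the best factor for the whole monotone cone.

## 3. Credible regions in models with bounded likelihood ratios

### 3.1. The model

Let $X_1,\dots,X_n$ be independent. Let $\mathcal F$ be a convex set of vectors $f=(f_1,\dots,f_n)$, where $f_i$ is a density for $X_i$, and suppose that it contains the true vector $f_0$. We assume that, for some $B>1$,

$$f_i\le B\tilde f_i\qquad\text{for all }f,\tilde f\in\mathcal F\text{ and all }i.$$

We also assume that $f_i(x)$ is jointly measurable in $(f,x)$ and that a measurable maximum likelihood estimator $\hat f$ exists. Monotone binary regression with success probabilities in $[\eta,1-\eta]$ is an example. Define $D(f)$ as in equation (1), and put

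$$c(B)=\frac{(B-1)^2}{B\log B-B+1}.$$

This decreases to 2 as $B$ decreases to 1.

### 3.2. Coverage of the regions

**Theorem 3.** In the model of Section 3.1, for each $c>c(B)$ there is an $s>0$, depending only on $B$ and $c$, such that

$$E\int\exp\big[s\{D(f_0)-cD(f)\}\big]\,\Pi(df\mid X)\le1$$

for every probability prior $\Pi$ on $\mathcal F$. Hence the bounds (7) hold for the ordinary posterior.

*Proof.* Fix $b$ with $c(B)<b<c$. The positive constants $C$, $C_1$ and $c_1$ below depend only on $B$ and $b$, and $C$ may change from line to line.

Let $P_i$ denote the true distribution of $X_i$, and also expectation under it. Take densities with respect to $P_i$, so that $f_0\equiv1$. Put

$$v_i=\hat f_i(X_i),\qquad z_i=f_i(X_i)/v_i,\qquad \chi_i=P_i(f_i-1)^2,\qquad \chi=\sum_i\chi_i.$$

The numbers $v_i$, $z_i$ and $f_i(X_i)$ all lie in $[1/B,B]$. Write $M=D(f_0)=\sum\log v_i$ and $D=D(f)=-\sum\log z_i$.

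Differentiating the log-likelihood along the segment from $\hat f$ to $f$ gives

$$\sum_i(z_i-1)\le0. \tag{11}$$

Therefore $D\ge\sum(z_i-1-\log z_i)\ge C^{-1}\sum(z_i-1)^2$. Applying this to both $f$ and $f_0$ gives

$$\sum_i\{f_i(X_i)-1\}^2\le C(M+D). \tag{12}$$

Obtain $Z$ from $X$ by erasing each coordinate independently with probability $h$. Obtain $X'$ by refilling the erased coordinates from the $P_i$. For functions $w_i(X)\in[0,1/h]$, let $r=\prod r_i$, where $r_i=w_i$ if coordinate $i$ is erased and $r_i=(1-hw_i)/(1-h)$ otherwise. Then $E(r\mid X)=1$. If $g(x)=\int\prod_ig_{f,i}(x_i)\,\Pi(df)$, then

$$E\{r^2g(X')\mid X\}=\int\prod_i\Big\{\frac{(1-hw_i)^2}{1-h}\,g_{f,i}(X_i)+hw_i^2P_ig_{f,i}\Big\}\,\Pi(df). \tag{13}$$

We use this formula twice.

*Step 1.* Let $h$ be small, and take

$$w_i=v_i^{1/2},\qquad g_{f,i}=f_i^{1+bh}\exp(-C_1h^2\chi_i).$$

Define

$$F(h,z,v)=\frac{(1-hv^{1/2})^2}{1-h}(zv)^{bh}+\frac hz.$$

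For small $h$ we have $F\ge\tfrac12$ on $[1/B,B]^2$. Taylor's theorem and $P_if_i=1$ give $P_if_i^{1+bh}\le1+Ch\chi_i$. So, for a suitable $C_1$ not depending on $h$, the $i$th factor in equation (13) is at most $f_i(X_i)F(h,z_i,v_i)$.

The function $\log F$ is smooth, and it vanishes when $h=0$ and when $z=v=1$. Thus $\log F=h\phi(z,v)+h^2\psi(h,z,v)$, where $\psi$ is smooth, $\psi(h,1,1)=0$ and

$$\begin{aligned}\phi&=1-2v^{1/2}+b\log(zv)+1/z\\&=(b-1)(z-1+\log v)-\Big\{b(z-1-\log z)-\frac{(z-1)^2}z\Big\}-\{2(v^{1/2}-1)-\log v\}.\end{aligned}$$

The function

$$\frac{z(z-1-\log z)}{(z-1)^2}=\int_0^1\frac{xz}{1-x+xz}\,dx$$

is increasing in $z$ and equals $1/c(B)$ at $z=1/B$. Since $b>c(B)$, the two terms in braces are at least $C^{-1}(z-1)^2$ and $C^{-1}(v-1)^2$ respectively.

Taylor's theorem also gives

$$\psi\le\alpha_1(z-1)+\alpha_2\log v+C\{(z-1)^2+(v-1)^2\},$$

where $\alpha_1$ and $\alpha_2$ are bounded functions of $h$ alone. For small $h$ the terms in braces in $\phi$ absorb this quadratic remainder, so

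$$\log F\le h(b-1+\alpha_1h)(z-1)+h(b-1+\alpha_2h)\log v.$$

Sum over $i$, and use inequality (11) and $M\ge0$. Condition (5) then holds with

$$G=e^{h(b-1+Ch)M}\int\prod_if_i(X_i)\,\Pi(df).$$

Write $E^*$ for expectation over both the data and a posterior draw. Since $\sum\log f_i(X_i)=M-D$, lemma 1 gives

$$E^*\exp\{h(1-Ch)M-bhD-C_1h^2\chi\}\le1. \tag{14}$$

*Step 2.* To remove $\chi$, use the erasure probability $h_0=1/(2B)$ and $w_i=1$. Put $\eta=1/(4B^3)$ and

$$A(x)=\frac{x-h_0}{1-h_0}-\eta(x-1)^2,\qquad g_{f,i}=A(f_i)+h_0\eta\chi_i.$$

On $[1/B,B]$ we have $A\ge1/(4B)$. Also $P_ig_{f,i}=1-(1-h_0)\eta\chi_i$, so

$$(1-h_0)g_{f,i}+h_0P_ig_{f,i}=f_i-(1-h_0)\eta(f_i-1)^2\le f_i.$$

Condition (5) therefore holds with $G=\int\prod_if_i(X_i)\,\Pi(df)$. Since $A(1)=1$ and $\chi_i\le B^2$,

$$\log(g_{f,i}/f_i)\ge\{A'(1)-1\}\log f_i-C(f_i-1)^2+c_1\chi_i.$$

Lemma 1 and inequality (12) give

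$$E^*\exp\{c_1\chi-C(M+D)\}\le1. \tag{15}$$

*Step 3.* Average the exponents in inequalities (14) and (15) with weights $1-\omega$ and $\omega=C_1h^2/c_1$. The resulting coefficient of $\chi$ is non-negative. By convexity of the exponential function,

$$E^*\exp\{h(1-Ch)M-h(b+Ch)D\}\le1.$$

Choose $h$ so small that $b+Ch\le c(1-Ch)$, and take $s=h(1-Ch)$. ∎

## 4. Size of the regions

Return to the normal model with $t=1$, and let $\mathcal C$ be the region in expression (2). It contains the posterior mean, because $D$ is convex. By inequality (4),

$$\mathrm{diam}(\mathcal C)^2\le8\sigma^2\{3\bar D+5\log(1/\alpha)\}. \tag{16}$$

The size of $\mathcal C$ is thus governed by $\bar D$. Define the expected overfit of the maximum likelihood estimator by

$$\delta=E\{D(\theta_0)\}.$$

Inequality (10) says that $E(\bar D)\ge\delta/2$ for every prior. Standard arguments give bounds in the other direction.

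**Theorem 4.** In the model of Section 2.1, take $t=1$.

(a) For a probability prior and any $R>0$,

$$E(\bar D)\le\delta+\frac{R^2}{2\sigma^2}-\log\Pi(\|\theta-\theta_0\|\le R).$$

(b) If $\Pi$ is $d$-dimensional Lebesgue measure on a $d$-dimensional closed convex subset $K'$ of $K$, then

$$E(\bar D)\le\delta+d+\min_{\theta\in K'}\frac{\|\theta-\theta_0\|^2}{2\sigma^2}.$$

*Proof.* Let $\bar L=M-\bar D$ be the posterior mean of $L$.

For part (a), the divergence of the posterior from the prior is non-negative, so $\bar L\ge\log\int e^L\,d\Pi$. Restrict this integral to the ball and apply Jensen's inequality. Since $E\{L(u)\}=-\|u\|^2/2$, we obtain $E(\bar L)\ge\log\Pi(\|u\|\le R)-R^2/2$.

For part (b), fix $u_*\in K'$ and $0<h<1$. The map $u\mapsto(1-h)u+hu_*$ sends $K'$ into itself, and $L$ is concave. Hence

$$\int_{K'}e^{L}\ge(1-h)^d\int_{K'}e^{(1-h)L+hL(u_*)}.$$

Divide by the left-hand side and apply Jensen's inequality to get $h\{L(u_*)-\bar L\}\le-d\log(1-h)$. Letting $h\to0$ gives $\bar L\ge L(u_*)-d$. Taking expectations completes the proof. ∎

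The bound in part (a) involves the overfit of the maximum likelihood estimator and the prior mass near the truth. These are the two ingredients of the consistency proof of Shively *et al.* (2009). Here they affect only the size of the region: a poor prior makes it large but does not invalidate it.

## 5. Asymptotic properties of the regions

We now remove the additive constant and allow a prior on $\sigma$. The set $K$, the true values and the prior may all vary with $n$. We take $t=1$ and fix $\gamma$. Let $\delta_n$ be the quantity $\delta$ of Section 4, computed with the true standard deviation $\sigma_0$.

When $\sigma$ is unknown the parameter is $\xi=(\theta,\sigma)\in K\times(0,\infty)$. We then set $D(\xi)=\log\{l(\hat\xi)/l(\xi)\}$ and let $q$ be its posterior $\gamma$-quantile. Any joint prior with an almost surely proper posterior is allowed. Samples for which $\hat\xi$ does not exist count as failures of coverage.

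**Theorem 5.** In the normal model with $K$ closed and convex, let $c>2$ and suppose that $\delta_n\to\infty$.

(a) If $\sigma$ is known, then $\mathrm{pr}\{D(\theta_0)\le cq\}\to1$.

(b) If $\sigma$ is unknown and also $\delta_n/n\to0$, then $\mathrm{pr}\{D(\xi_0)\le cq\}\to1$.

The extra condition in part (b) is a version in expectation of condition (6) of Shively *et al.* (2009). Their support condition is not needed.

*Proof.* Take $\theta_0=0$ and $\sigma_0=1$, keep $L$ and $M$ as in Section 2.1, and fix $c'\in(2,c)$. As a function of $\varepsilon$, $M$ has gradient $\hat u$. So $(2M)^{1/2}$ is 1-Lipschitz by inequality (4), and its variance is at most 1 by the Gaussian Poincaré inequality. Hence $M/\delta_n\to1$ in probability.

If $M>cq$, then $M-c'q>(1-c'/c)M$. Part (a) follows from expression (7) applied with $c'$.

For part (b), write $\lambda=\sigma^{-2}$ and $S=(\|\varepsilon\|^2-n)/2$. The log-likelihood ratio against the truth is

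$$L(u,\lambda)=\lambda L(u)-(\lambda-1)S-\frac n2(\lambda-1-\log\lambda). \tag{17}$$

Put $\omega=\min\{\delta_n^{1/8},(n/\delta_n)^{1/4}\}$ and $\eta=\omega(\delta_n/n)^{1/2}$. Then $\omega\to\infty$ and $\eta\to0$. The event

$$\Omega_n=\{\delta_n/2\le M\le2\delta_n,\ |S|\le n^{1/2}\delta_n^{1/4}\}$$

has probability tending to 1, and on it $\eta|S|\le\delta_n^{7/8}$. We work on $\Omega_n$ with $n$ large. All the $o(\delta_n)$ terms below are deterministic.

The profile $L(\hat u,\lambda)$ is concave in $\lambda$ and positive at $\lambda=1$. At $\lambda=1\pm\eta$ it is at most $5\delta_n-\omega^2\delta_n/8$, which is negative. So $\hat\xi$ exists, $D(\xi_0)\ge M$, and $L(u,\lambda)<0$ whenever $|\lambda-1|>\eta$.

Let

$$A=\{(u,\lambda):L(u,\lambda)>(1-1/c)M\}.$$

If $D(\xi_0)>cq$, then $A$ contains the credible region, and so $\Pi(A\mid y)\ge\gamma$. It suffices to show that $E\{\Pi(A\mid y)1_{\Omega_n}\}\to0$.

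Every point of $A$ has $|\lambda-1|\le\eta$, and hence $L(u)\ge0$ by equation (17). Inequality (4) then gives $\|u\|^2\le8M$. Since $\lambda L(u)=L(\lambda u)+\lambda(\lambda-1)\|u\|^2/2$, every point of $A$ satisfies

$$L(\lambda u)\ge(1-1/c)M-o(\delta_n). \tag{18}$$

Let $\tilde\Pi$ be the image under $(u,\lambda)\mapsto v=\lambda u$ of the measure

$$1\{|\lambda-1|\le\eta\}\exp\Big\{\frac{\lambda(\lambda-1)\|u\|^2}2-\frac n2(\lambda-1-\log\lambda)\Big\}\,\Pi(du,d\lambda).$$

If this measure is zero, then $\Pi(A\mid y)=0$. Otherwise $\tilde\Pi$ is a prior for the known-variance model on the convex set $\tilde K=(1+\eta)K$, and it does not depend on the data. The maximum $\tilde M$ of $L$ over $\tilde K$ is at most $(1+\eta)M$, because $L\{(1+\eta)u\}\le(1+\eta)L(u)$.

Inequality (18) therefore implies $L(v)-(1-1/c')\tilde M\ge\kappa\delta_n$ for some fixed $\kappa>0$. On $|\lambda-1|\le\eta$, the two unnormalized posteriors differ only by the factor $e^{-(\lambda-1)S}$. Hence

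$$\Pi(A\mid y)\le e^{2\eta|S|}\,\tilde\Pi\{L(v)-(1-1/c')\tilde M\ge\kappa\delta_n\mid y\}.$$

Apply inequality (6) to $\tilde\Pi$, with $c'$ and its corresponding $s$. The last posterior probability has expectation at most $\exp(-sc'\kappa\delta_n)$. Thus

$$E\{\Pi(A\mid y)1_{\Omega_n}\}\le\exp(2\delta_n^{7/8}-sc'\kappa\delta_n)\to0.\qquad∎$$

## 6. Application—monotone function estimation

Let $\theta_{0i}=f_0(x_i)$, where $0\le x_1<\dots<x_n\le1$ and $f_0$ is non-decreasing. Let $K$ be the cone of non-decreasing vectors. Suppose that $\theta_0$ has range $V$ and takes $k$ distinct values. Appendix A shows that, for a universal constant $C$,

$$\frac{\log n}2\le\delta_n\le\min\Big[C\big\{\log(en)+n^{1/3}(V/\sigma_0)^{2/3}\big\},\ \frac k2\log\frac{en}k\Big]. \tag{19}$$

Because the sequences in theorem 5 are arbitrary, we obtain a uniform statement.

**Corollary 1.** In monotone regression with normal errors and distinct design points, fix $c>2$ and $\gamma\in(0,1)$. With $\sigma$ known, the coverage of $\{D\le cq\}$ tends to 1 uniformly over all priors and all non-decreasing $f_0$. With $\sigma$ unknown, it tends to 1 uniformly over all joint priors with proper posteriors and all $(f_0,\sigma_0)$ for which $V/\sigma_0$ is below a fixed bound.

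This includes both priors of Shively *et al.* (2009), with their hyperpriors and any number of knots. The truth need not be continuous or lie in the support of the prior.

Two examples show the size of the region $\mathcal C$ of Section 4, with $\sigma$ known and fixed. We measure size by $n^{-1}E\{\mathrm{diam}(\mathcal C)^2\}$, on which scale the minimax estimation rate is $n^{-2/3}$.

(a) *Regression splines.* Put a flat prior on the non-decreasing quadratic splines with $m$ equally spaced knots, viewed as vectors in $\mathbb R^n$. Their dimension is at most $m+3$. If $f_0$ is Lipschitz, its variation-diminishing spline approximation is non-decreasing and has uniform error $O(1/m)$ (de Boor, 1978). For $m$ of order $n^{1/3}$, theorem 4(b) and inequalities (16) and (19) give size $O(n^{-2/3})$. The mixture region of Section 1 is not defined for this improper prior.

(b) *Change points.* Give the number of pieces a geometric distribution truncated at $n$, and choose the change points uniformly among the gaps of the design. Take the levels to be an ordered sample from a positive continuous density. For a bounded non-decreasing vector with $j$ pieces, the uniform neighbourhood of radius $1/n$ has prior mass at least $\exp(-Cj\log n)$. Every bounded $\theta_0\in K$ is uniformly within $O(1/j)$ of such a vector. Theorem 4(a) gives size $O\{(n^{-1}\log n)^{2/3}\}$ for every bounded monotone $f_0$, and $O(kn^{-1}\log n)$ when it has $k$ pieces.

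In both examples the coverage statement (2) holds at every $n$ and every monotone $f_0$, whether or not the conditions for these rates are met.

## Appendix A

To prove the lower bound in expression (19), note that $\theta_0+K\subset K$. So $2M$ is at least the squared norm of the projection of $\varepsilon$ on the monotone cone. That squared norm has mean $\sum_{j=1}^n1/j$ (Amelunxen *et al.*, 2014).

For the upper bound, let $\mathcal R(\tau)=E\|\hat\theta-\theta_0\|^2$ when the errors have standard deviation $\tau$. Zhang (2002) and Bellec (2018), theorem 3.2, give respectively

$$\mathcal R(\tau)\le C\{\tau^2\log(en)+n^{1/3}V^{2/3}\tau^{4/3}\},\qquad \mathcal R(\tau)\le\tau^2k\log(en/k).$$

In the standardized coordinates of Section 2.1, define

$$H(b)=E\max_{u\in K}\{\langle\varepsilon,u\rangle-b\|u\|^2/2\},\qquad b\ge1.$$

Then $H(1)=\delta_n$ and $0\le H(b)\le n/(2b)$. The maximizer is the projection of $\varepsilon/b$, so the envelope theorem gives $H'(b)=-\mathcal R(\sigma_0/b)/(2\sigma_0^2)$. Therefore

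$$\delta_n=\frac1{2\sigma_0^2}\int_1^\infty\mathcal R(\sigma_0/b)\,db.$$

Substituting the two risk bounds gives expression (19).

## References

Aitkin, M. (1991) Posterior Bayes factors (with discussion). *J. R. Statist. Soc.* B, **53**, 111–142.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014) Living on the edge: phase transitions in convex programs with random data. *Inform. Inference*, **3**, 224–294.

Bellec, P. C. (2018) Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, **46**, 745–780.

Bellec, P. C. (2021) Adaptive confidence sets in shape restricted regression. *Bernoulli*, **27**, 66–92.

Bickel, P. J. and Ghosh, J. K. (1990) A decomposition for the likelihood ratio statistic and the Bartlett correction—a Bayesian argument. *Ann. Statist.*, **18**, 1070–1090.

de Boor, C. (1978) *A Practical Guide to Splines*. New York: Springer.

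Castillo, I. and Nickl, R. (2013) Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.*, **41**, 1999–2028.

Chakraborty, M. and Ghosal, S. (2021) Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.*, **49**, 1011–1028.

Cox, D. D. (1993) An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.*, **21**, 903–923.

Derrida, B. (1981) Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev.* B, **24**, 2613–2626.

Evans, M. (1997) Bayesian inference procedures derived via the concept of relative surprise. *Communs Statist. Theory Meth.*, **26**, 1125–1143.

Freedman, D. A. (1999) On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.*, **27**, 1119–1140.

Holmes, C. C. and Heard, N. A. (2003) Generalized monotonic regression using random change points. *Statist. Med.*, **22**, 623–638.

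Leinster, T. and Meckes, M. W. (2016) Maximizing diversity in biology and beyond. *Entropy*, **18**, article 88.

Leung, G. and Barron, A. R. (2006) Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, **52**, 3396–3410.

Neelon, B. and Dunson, D. B. (2004) Bayesian isotonic regression and trend analysis. *Biometrics*, **60**, 398–406.

O'Hagan, A. (1995) Fractional Bayes factors for model comparison (with discussion). *J. R. Statist. Soc.* B, **57**, 99–138.

Robbins, H. (1970) Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, **41**, 1397–1409.

Rousseau, J. and Szabó, B. (2020) Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.*, **48**, 2155–2179.

Shively, T. S., Sager, T. W. and Walker, S. G. (2009) A Bayesian approach to non-parametric monotone function estimation. *J. R. Statist. Soc.* B, **71**, 159–175.

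Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015) Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, **43**, 1391–1428.

Walker, S. and Hjort, N. L. (2001) On Bayesian consistency. *J. R. Statist. Soc.* B, **63**, 811–821.

Wang, K. and Ghosal, S. (2023) Coverage of credible intervals in Bayesian multivariate isotonic regression. *Ann. Statist.*, **51**, 1376–1400.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020) Universal inference. *Proc. Natn. Acad. Sci. USA*, **117**, 16880–16890.

Zhang, C.-H. (2002) Risk bounds in isotonic regression. *Ann. Statist.*, **30**, 528–555.
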